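# Minimax Regret of Active Inverse Methods in Quadratic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active inverse methods let the leader of a repeated Stackelberg game learn the cost of a boundedly rational follower during play. Chen, Lei, Mu, Hong and Qi proposed a Fisher information bonus for this task and left its finite-time behavior open. In this paper, we determine how well any leader can do in their quadratic model. The follower has $h\ge4$ coordinates, an unknown cost Hessian and a known rationality coefficient $\lambda$. Among well-conditioned games with a strongly convex leader objective and a known coupling matrix of rank $h$, the worst minimax regret over $T$ rounds has order
$$1+\min\Big\{T,\ h\log\Big(1+\sqrt{T/(h\max\{1,\lambda\})}\Big)\Big\}.$$
At rank $h-1$, the order becomes $\min\{T,h\}+h\log(1+T/(h+\lambda))$. For one explicit game, we find the exact transition from square-root to logarithmic regret in a local, high-dimensional limit. Finally, we construct a rank-$h$ game in which the Fisher information method loses a factor of order $h$ at $T=h$ and $\lambda\ge h^2$. This holds for all three of its criteria and every choice of bonus weights.

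## 1 Introduction

Inverse game theory recovers the objectives of players from their behavior. When the learner leads a Stackelberg game, each of its actions is also an experiment, and informative experiments can be costly.

Several works study this problem for a follower with quantal responses. For example, [2] recovers the follower's utilities in normal-form games, and [3] designs informative inputs in trajectory games. For finite action sets, [4] finds the optimal dependence of the final suboptimality on the sample size, and [5] finds the leading $\sqrt T$ term of the regret in linear Markov games, both up to logarithms. For continuous actions, Chen et al. [1] propose the *active inverse game* (AIG) method, which subtracts a Fisher information bonus from the estimated cost. Their guarantees are asymptotic. Their simulations of a quadratic game show an early benefit from exploration, and they pose the finite-time analysis as an open question.

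Related trade-offs are known in pricing and control. Regret is logarithmic when all actions are informative, and can have order $\sqrt T$ otherwise [6, 7]. Offline data produce transitions between such rates [8]. Within an approximate model of regret, the best exploration is either absent or immediate [9, 10].

Nevertheless, these results do not settle the quadratic game of [1]. There, one symmetric matrix determines both the mean and the covariance of the response. The covariance is informative at every action, but its information does not grow with $\lambda$. The information in the mean grows with $\lambda$, but each action reveals only one matrix–vector product. The leader must therefore decide which products are worth paying for.

In this paper, we solve this problem in the minimax sense. The contributions are the following.

1. For well-conditioned quadratic games, we prove matching worst-case regret bounds, uniformly in $T$, $\lambda$ and $h\ge4$, with no logarithmic gap (Theorems 1 and 2). Losing control of one follower coordinate can multiply the regret by order $h$.
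2. For one game, we identify the leading constant throughout the transition between the two rates, in a local, high-dimensional limit (Theorem 3).
3. We give a game with $h\ge6$ in which every tuning of AIG has linear worst-case regret for $h$ rounds. Bounded regret is attainable over these rounds when $\lambda\ge h^2$ (Theorem 4).

Several tools are borrowed. Obtaining a gradient from one perturbation of a lower-level problem underlies equilibrium propagation [11] and first-order bilevel methods [12]. Gradient descent with growing batches is analyzed in [13]. The link between covariance and sensitivity is the classical fluctuation–response identity. Bounding information by regret and then applying the van Trees inequality [14] follows [7]; see [15] for that inequality on manifolds. The variational formula in Theorem 3 is a scalar form of the approximate model in [9]. Here it is proved to give the limiting minimax value over all adaptive policies.

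Section 2 formulates the problem, and Section 3 gives the algorithm. Section 4 presents the limits for all leaders and for AIG, with the main lower bounds proved in Section 5. Section 6 compares the rates, and Section 7 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e$ for the first standard basis vector. Unless stated otherwise, $c>0$ is a universal constant and $C$ depends only on the constant $K$ below. Both may change between lines.

## 2 Problem formulation

In this section, we recall the game of [1], define regret, and introduce the test games.

### 2.1 Quadratic games with bounded rationality

The leader chooses $u\in U\subset\mathbb R^n$, and the follower answers with $y\in\mathbb R^h$. Omitting a term that does not affect the follower's choice, their costs are
$$J^L=\tfrac12u^\top Q^Lu+y^\top R_1u+\tfrac12y^\top R_2y,\qquad J^F=\tfrac12y^\top Qy+y^\top Bu,$$
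where $Q^L,R_2,Q$ are symmetric. Only $Q\succ0$ is unknown, and it lies in a known set $\Theta$. The response has density proportional to $\exp(-\lambda J^F)$, with $\lambda>0$. Writing $A=Q^{-1}$, this means
$$y\sim\mathcal N(-ABu,\ A/\lambda).\tag{1}$$
The expected leader cost is $\mathcal J(u\mid Q)=\frac12u^\top Mu+\operatorname{tr}(R_2A)/(2\lambda)$, where
$$M=Q^L-B^\top AR_1-R_1^\top AB+B^\top AR_2AB.$$
With $\mu=-ABu$, its gradient is
$$\nabla\mathcal J=Q^Lu+R_1^\top\mu-B^\top A(R_1u+R_2\mu).\tag{2}$$

The following assumptions express good conditioning through one known constant $K\ge1$.

**Assumption 1.** The set $U$ is compact and convex, and $|u|\le K$ on $U$. The matrices $Q^L,R_1,R_2,B$ have norm at most $K$. For every $Q\in\Theta$, we have $K^{-1}I\preceq Q\preceq KI$ and $M\succeq K^{-1}I$.

**Assumption 2.** The set $BU$ contains a ball of radius $1/K$ of the subspace $\operatorname{range}(B)$.

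We call the game *fully actuated* if $\operatorname{rank}B=h$, as in the numerical example of [1].

### 2.2 The problem of minimax regret

Let $u^*$ minimize $\mathcal J(\cdot\mid Q)$ on $U$, and put $\Delta(u)=\mathcal J(u\mid Q)-\mathcal J(u^*\mid Q)$. A policy $\pi$ chooses $u_t$ from past responses and private randomness. It may know $T$. Define
$$\mathcal R_T(\pi,Q)=\sum_{t=1}^T\mathbb E\,\Delta(u_t),\qquad \mathcal R_T^*=\inf_\pi\sup_{Q\in\Theta}\mathcal R_T(\pi,Q).$$
With $\bar\lambda=\max\{1,\lambda\}$, the two rates are
$$\Psi=1+\min\Big\{T,\ h\log\Big(1+\sqrt{\tfrac{T}{\bar\lambda h}}\Big)\Big\},\qquad \Psi_0=\min\{T,h\}+h\log\Big(1+\tfrac{T}{h+\lambda}\Big).$$
We also set $\tau=T/(\lambda h)$ and
$$\psi(\tau)=\min_{w>0}\{w+\log(1+\tau/w)\}=w_\tau+2\operatorname{arsinh}(\sqrt\tau/2),$$
where the minimizer is $w_\tau=(\sqrt{\tau^2+4\tau}-\tau)/2<1$. Then
$$\log(1+\sqrt\tau)\le\psi(\tau)\le4\log(1+\sqrt\tau).\tag{3}$$
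For the left inequality, consider $w\ge\sqrt\tau$ and $w<\sqrt\tau$ separately. For the right one, take $w=\min\{1,\sqrt\tau\}$. We will also use, for $x,b\ge0$ and $a\ge1$,
$$\log\Big(1+\frac xa\Big)\ge\frac{\log(1+x)}a,\qquad \log\Big(1+\frac x{1+b}\Big)\ge\log(1+x)-b.\tag{4}$$

### 2.3 Three test games

Let $u=(u_0,x)\in\{1\}\times X$ with $X\subset\mathbb R^h$. Set $Bu=x$ and
$$J^L=20u_0^2+\tfrac12|x|^2+u_0\,e^\top\big(y+(1+\beta)x\big).$$
Up to a term independent of $x$,
$$\mathcal J=\tfrac12|x-v|^2+\beta\,e^\top x,\qquad v=(A-I)e.\tag{5}$$

- In $\mathcal G_r$, for $0<r\le1/5$, we take $\beta=0$, $X$ the unit ball, and $\Theta=\{Q:\|Q^{-1}-I\|\le r\}$.
- The game $\mathcal G^-$ is $\mathcal G_{1/10}$ with the first coordinate of $x$ fixed at zero and deleted from the leader's action. Thus $\operatorname{rank}B=h-1$.
- In $\mathcal G^\wedge$, we write $x=(s,z,q)\in\mathbb R\times\mathbb R^{h-3}\times\mathbb R^2$ and take $\beta=3$,
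$$X=\{s\ge0,\ 2s+|z|\le1,\ |q|\le1\},$$
$$\Theta=\{\operatorname{diag}(Q_1,Q_2):\|Q_1^{-1}-I_{h-2}\|\le1/5,\ 3I_2\preceq Q_2\preceq5I_2\}.$$

All three games satisfy Assumptions 1 and 2 with $K=50$. Indeed, $Q^L$ and $M$ have the form $\begin{pmatrix}40&f^\top\\ f&I\end{pmatrix}$ with $|f|\le4$, so their eigenvalues lie in $[1/2,44]$. In $\mathcal G^\wedge$, the set $X$ contains the ball of radius $1/10$ about $e/5$.

## 3 Active probing for Stackelberg games

By (2), a gradient requires only two products with $A$. In this section, we estimate these products without estimating the whole matrix.

### 3.1 Query strategies

Fix a base action $u\in U$ and an accuracy $\epsilon\in(0,1]$. Put $\kappa=h/(\lambda\epsilon)$ and $\delta=\min\{1,\sqrt\kappa\}$.

- **Listen$(p)$.** Play $u$ for $\lceil h/\epsilon\rceil$ pairs of rounds. From each pair of responses, form $g=\sqrt{\lambda/2}\,(y-y')$. Return the average of $gg^\top p$.
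- **Probe$(p)$**, for $p\in\operatorname{range}(B)$. By Assumption 2, choose $u^\pm\in U$ with $B(u^--u^+)=2p/(K|p|)$. If $p=0$, take $u^\pm=u$. Play each action $(1-\delta)u+\delta u^\pm$ for $\lceil\kappa\rceil$ rounds, and let $\bar y^\pm$ be the average responses. Return $K|p|(\bar y^+-\bar y^-)/(2\delta)$.
- **Scan$(p)$.** For an orthonormal basis $(f_i)$ of $\operatorname{range}(B)$, return $\sum_i\big(p^\top\mathrm{Probe}(f_i)\big)f_i$.

**Lemma 1.** *Under Assumptions 1 and 2, Listen and Probe estimate $Ap$, and Scan estimates the projection of $Ap$ onto $\operatorname{range}(B)$. Each has mean squared error at most $2K^3\epsilon|p|^2$. Every action $u'$ played by Probe or Scan satisfies $\Delta(u')\le\Delta(u)+C\delta$.*

**Proof.** In Listen, the vectors $g$ are independent with law $\mathcal N(0,A)$. Hence $\mathbb E\,gg^\top p=Ap$, and the Gaussian fourth-moment formula gives
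$$\mathbb E|gg^\top p-Ap|^2=(\operatorname{tr}A)\,p^\top Ap+|Ap|^2\le(h+1)\|A\|^2|p|^2.\tag{6}$$
Averaging gives the claim for Listen.

Probe is unbiased by (1). Since $\delta^2\lceil\kappa\rceil\ge\kappa$, its covariance is
$$\frac{K^2|p|^2}{2\lambda\delta^2\lceil\kappa\rceil}A\preceq\frac{K^3\epsilon|p|^2}{2h}I.$$
Taking the trace gives the claim for Probe. Scan has at most $h$ coefficients. Each has mean $f_i^\top Ap$, by symmetry of $A$, and variance at most $K^3\epsilon|p|^2/(2h)$.

Finally, $\Delta$ is convex and at most $C$ on $U$, which gives the last assertion. ∎

### 3.2 The algorithm and its regret

Let $L=4K^5$, so that $\|M\|\le L$, and let $\alpha=1/(4KL)$.

> **Algorithm 1: Probe, then listen**
>
> **Require:** $T,\lambda,K$ and $\bar u_0\in U$. Set $\epsilon_*=1/(\lambda w_\tau)$ if the game is fully actuated, and $\epsilon_*=h/\lambda$ otherwise.
>
> **For** epochs $j=0,1,\dots$, stopping after $T$ rounds:
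>
> 1. Use base action $\bar u_j$ and accuracy $\epsilon_j=(1-\alpha/2)^j$. The epoch is *active* if $\epsilon_j\ge\epsilon_*$, and *passive* otherwise.
> 2. Set $\hat\mu=\mathrm{Probe}(-B\bar u_j)$ if active, and $\hat\mu=\mathrm{Listen}(-B\bar u_j)$ if passive.
> 3. Put $\hat p=R_1\bar u_j+R_2\hat\mu$. If passive, set $\hat a=\mathrm{Listen}(\hat p)$. If active, set $\hat a=\mathrm{Probe}(\hat p)$ in a fully actuated game, and $\hat a=\mathrm{Scan}(\hat p)$ otherwise.
> 4. Put $\widehat\nabla=Q^L\bar u_j+R_1^\top\hat\mu-B^\top\hat a$. Let $\bar u_{j+1}$ be the projection of $\bar u_j-\widehat\nabla/(2L)$ onto $U$.

**Theorem 1 (Regret of Alg. 1).** *Under Assumptions 1 and 2, for all $T\ge1$, $\lambda>0$ and $Q\in\Theta$, the regret of Algorithm 1 is at most $C\Psi$ if the game is fully actuated, and at most $C\Psi_0$ otherwise.*

**Proof.** The epoch lengths are deterministic, so we may run the algorithm indefinitely and count its first $T$ rounds.

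*Step 1: the base actions.* Let $\nu=\widehat\nabla-\nabla\mathcal J(\bar u_j)$. By (2),
$$\nu=(R_1^\top-B^\top AR_2)(\hat\mu-\mu)-B^\top(\hat a-A\hat p).$$
Lemma 1 gives $\mathbb E|\hat\mu-\mu|^2\le C\epsilon_j$, and hence $\mathbb E|\hat p|^2\le C$. Apply it again conditionally on $\hat p$. Since $B^\top$ annihilates $\operatorname{range}(B)^\perp$, we get $\mathbb E|\nu|^2\le C\epsilon_j$ in all cases.

Smoothness and Young's inequality give
$$\Delta(\bar u_{j+1})-\Delta(\bar u_j)\le\widehat\nabla^\top(\bar u_{j+1}-\bar u_j)+L|\bar u_{j+1}-\bar u_j|^2+\frac{|\nu|^2}{2L}.$$
The point $\bar u_{j+1}$ minimizes the right side over $U$. Compare it with $\bar u_j+\alpha(u^*-\bar u_j)$, and put $D=|u^*-\bar u_j|$. By strong convexity, the right side is at most
$$\alpha\Big(-\Delta(\bar u_j)-\frac{D^2}{2K}+|\nu|D\Big)+L\alpha^2D^2+\frac{|\nu|^2}{2L}\le-\alpha\Delta(\bar u_j)+\frac{|\nu|^2}{L},$$
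where we used $|\nu|D\le K|\nu|^2+D^2/(4K)$. Since $\epsilon_{j+1}=(1-\alpha/2)\epsilon_j$, induction yields
$$\mathbb E\,\Delta(\bar u_j)\le C\epsilon_j.\tag{7}$$

*Step 2: passive epochs.* Put $\epsilon_\circ=\min\{1,\epsilon_*\}$. A passive epoch $j$ has at most $8h/\epsilon_j$ rounds. If the $i$-th passive round lies in epoch $j$, then $i\le Ch/\epsilon_j$ and $\epsilon_j\le\epsilon_\circ$. Therefore $\epsilon_j\le Ch/(i+h/\epsilon_\circ)$. By (7), the passive rounds cost at most
$$Ch\log(1+T\epsilon_\circ/h).\tag{8}$$

*Step 3: fully actuated games.* If $\lambda\le1$, then $\epsilon_*>1$ and no epoch is active. In this case (8) is at most $Ch\log(1+\sqrt{T/h})$.

Let $\lambda>1$. An active epoch has $4\lceil\kappa_j\rceil$ rounds, where $\kappa_j=h/(\lambda\epsilon_j)\le hw_\tau$. By Lemma 1 and (7), it costs at most
$$C\lceil\kappa_j\rceil\big(\epsilon_j+\min\{1,\sqrt{\kappa_j}\}\big)\le C(\epsilon_j+\sqrt{\kappa_j}+\kappa_j).$$
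These geometric sequences sum to at most $C(1+hw_\tau)$. Also, (8) is at most $Ch\log(1+\tau/w_\tau)$. The total is at most $C(1+h\psi(\tau))$. Together with (3) and the trivial bound $CT$, this gives $C\Psi$ for every $\lambda$.

*Step 4: other games.* Now every active epoch has $\kappa_j\le1$ and at most $2h+2$ rounds. The active epochs cost at most $Ch\sum_j(\epsilon_j+\sqrt{\kappa_j})\le Ch$, and also at most $CT$. The bound (8) equals $Ch\log(1+T/\max\{h,\lambda\})$. By (4), the total is at most $C\Psi_0$. ∎

## 4 Limits of active inverse methods

In this section, we show that Theorem 1 cannot be improved in order, and we then compare it with AIG.

### 4.1 Optimality of Alg. 1

**Theorem 2 (Minimax lower bounds).** *For all $h\ge4$, $T\ge1$ and $\lambda>0$, we have $\mathcal R_T^*\ge c\Psi$ in $\mathcal G_{1/10}$, and $\mathcal R_T^*\ge c\Psi_0$ in $\mathcal G^-$.*

**Proof Outline.** The full proof is in Section 5.

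*Step 1:* Hide the equilibrium in the first column of $A$, and bound the information about it in terms of regret.

*Step 2:* Show that a leader who never uses the first coordinate learns at most one linear functional of the equilibrium per round. ∎

Thus, for each fixed $K\ge50$, the rates $\Psi$ and $\Psi_0$ are the worst-case orders over games of rank $h$ and of smaller rank, respectively. The next theorem gives the leading constant in $\mathcal G_r$.

**Theorem 3 (Exact transition).** *In $\mathcal G_r$, for all $h\ge4$, $T\ge1$, $\lambda>0$ and $0<r\le1/5$,*
$$(1-2r)\frac{h-3}{2}\Big[\psi(\tau)-\frac1{r^3\lambda}\Big]\le\mathcal R_T^*\le(1+4r)\Big[\frac{h+1}{2}\psi(\tau)+\frac12+\frac2{r^2\lambda}\Big].$$
*In particular, if $r\to0$ and $h$, $h\psi(\tau)$ and $r^3\lambda\psi(\tau)$ all tend to infinity, then*
$$\mathcal R_T^*=(1+o(1))\,\frac h2\,\psi\Big(\frac T{\lambda h}\Big).$$

For example, the limit applies when $\tau$ is fixed, $h,\lambda\to\infty$ and $r=\lambda^{-1/4}$.

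**Proof.** The lower bound is proved in Section 5. For the upper bound, put $m=\lceil1/r\rceil$ and $N=\lceil\max\{hw_\tau,m^2/\lambda\}\rceil$. Play $x=e$ for the first $N$ rounds. By (5), each costs at most $(1+r)^2/2$.

Afterwards, hold the action fixed during blocks of $m$ rounds. Combine the responses in a block using $m-1$ orthonormal coefficient vectors whose entries sum to zero, and multiply by $\sqrt\lambda$. The resulting vectors $g$ depend only on the noise. They are independent with law $\mathcal N(0,A)$, also across blocks. After $j\ge0$ blocks, play the projection onto $X$ of
$$\frac{-\lambda\sum_{t\le N}y_t+\sum_g gg^\top e}{\lambda N+j(m-1)}-e.$$
Before projection, this is an unbiased estimate of $v$. By (1) and (6), its mean squared error is at most $(1+r)^2(h+1)/(\lambda N+j(m-1))$.

In the $i$-th round after the first $N$, we have $j\ge(i-m)/m$. Since $\lambda N\ge m^2$, the denominator is at least $(1-1/m)(\lambda N+i)$. The regret is therefore at most
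$$\frac{(1+r)^2}{2(1-r)}\Big[N+(h+1)\log\Big(1+\frac T{\lambda N}\Big)\Big].$$
Finally, use $hw_\tau\le N\le hw_\tau+1+4/(r^2\lambda)$ and $(1+r)^2/(1-r)\le1+4r$. ∎

The dependence on $T$ and $\lambda$ is not peculiar to the test games. It appears whenever the equilibrium can move without changing the mean response to the current equilibrium action.

**Proposition 1.** *Fix a game satisfying Assumptions 1 and 2. Suppose that $\Theta$ contains a neighborhood of $A_0^{-1}$ among symmetric matrices, that $A\mapsto u^*(A)$ is continuously differentiable near $A_0$, and that $Bu^*(A_0)\ne0$. Suppose also that some symmetric $\Gamma$ satisfies $\Gamma Bu^*(A_0)=0$ and $Du^*(A_0)[\Gamma]\ne0$. Then $\mathcal R_T^*$ has order $1+\log(1+T/\bar\lambda)$, with constants depending on the game but not on $T$ or $\lambda$.*

**Proof.** In this proof, constants depend on the game. The upper bound follows from Theorem 1.

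Let $P(A)$ project onto the orthogonal complement of $Bu^*(A)$. Solve $A'(\theta)=P(A)\Gamma P(A)$ with $A(0)=A_0$. Then $A'(0)=\Gamma$, and $A'Bu^*(A)=0$ along the curve. On a small interval, some coordinate $\phi(\theta)$ of $\pm u^*(A(\theta))$ has $\phi'\ge c$. The Fisher information of one response about $\theta$ is
$$\tfrac12\operatorname{tr}(QA'QA')+\lambda|Q^{1/2}A'B(u-u^*)|^2\le C(1+\lambda\Delta(u)),$$
since $\Delta(u)\ge|u-u^*|^2/(2K)$.

Take a smooth prior on this interval that vanishes at the endpoints and has finite Fisher information $I_0$. The van Trees inequality [14] states that any estimate of $\phi$ has Bayes mean squared error at least $(\mathbb E\phi')^2/(I_0+I)$, where $I$ is the prior-averaged Fisher information of the data.

If $\mathcal R$ is the Bayes regret, it follows that $\mathbb E\Delta(u_1)\ge c$ and $\mathbb E\Delta(u_t)\ge c/(t+\lambda\mathcal R)$. Summing and applying (4) gives $\mathcal R\ge c[\log(1+T/\bar\lambda)-\mathcal R]$. Rearranging completes the proof. ∎

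### 4.2 Suboptimality of the Fisher information bonus

As in the simulations of [1], let the parameter vector list the unknown upper-triangular entries of $Q$. Let $F(u\mid Q)$ be the Fisher information matrix of one response. The AIG rule [1, Algorithm 2] plays
$$u_t\in\arg\min_{u\in U}\ \mathcal J(u\mid\hat Q_t)-\rho_t\,\mathcal H(u\mid\hat Q_t).\tag{9}$$
Here $\mathcal H$ is the trace of $F$ (A-criterion), the geometric mean of its eigenvalues (D-criterion), or its smallest eigenvalue (E-criterion). We allow any estimates $\hat Q_t\in\Theta$ and any weights $\rho_t\ge0$ computed from the past.

**Lemma 2.** *In $\mathcal G^\wedge$, every minimizer in (9) has $s=0$.*

**Proof.** Let $x=(s,z,q)\in X$ with $s>0$. Write $z=|z|\omega$ with $|\omega|=1$, and put $x'=(0,z+2s\omega,q)\in X$. Every $\hat Q\in\Theta$ has $|v|\le1/5$, so (5) gives
$$\mathcal J(x')-\mathcal J(x)\le2s+\tfrac{\sqrt5}{5}s-3s<0.$$
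It remains to prove that $\mathcal H(x')\ge\mathcal H(x)$.

The two response blocks are independent, so $F=\operatorname{diag}(F_1,F_2)$. Consider a block with inverse cost matrix $A_i$ and input $\chi$. By (1), its Fisher quadratic form in a symmetric direction $\Gamma$ is
$$F_i[\Gamma]=\tfrac12\|A_i^{1/2}\Gamma A_i^{1/2}\|_F^2+\lambda|A_i^{1/2}\Gamma A_i\chi|^2.\tag{10}$$
The squared parameter norm of $\Gamma$ lies between $\frac12\|\Gamma\|_F^2$ and $\|\Gamma\|_F^2$. Replacing $x$ by $x'$ leaves $F_2$ unchanged.

For the E-criterion, (10) gives $F_1\succeq\frac12(4/5)^2I\succ\frac19I$. Choosing $\Gamma\ne0$ with $\Gamma A_2q=0$ shows that $F_2$ has an eigenvalue at most $1/9$. Hence $\mathcal H(x')=\mathcal H(x)$.

For the D-criterion, substitute $\tilde\Gamma=A_1^{1/2}\Gamma A_1^{1/2}$. The form becomes $\frac12\|\tilde\Gamma\|_F^2+\lambda|\tilde\Gamma A_1^{1/2}\chi|^2$. By orthogonal invariance, $\det F_1$ is an increasing function of the norm $|\chi|_*=|A_1^{1/2}\chi|$.

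For the A-criterion, $\operatorname{tr}F_1$ is an increasing function of the norm given by $|\chi|_*^2=\sum_\Gamma|A_1^{1/2}\Gamma A_1\chi|^2$. The sum runs over the coordinate directions $E_{ii}$ and $E_{ij}+E_{ji}$ for $i<j$, whose squares add up to $(h-2)I$.

The spectrum of $A_1$ lies in $[4/5,6/5]$. For either norm, the values on Euclidean unit vectors therefore differ by a factor at most $(3/2)^{3/2}<2$. Thus
$$|(0,z+2s\omega)|_*=|(0,z)|_*+2s|(0,\omega)|_*\ge|(0,z)|_*+s|e|_*\ge|(s,z)|_*.\qquad∎$$

**Theorem 4 (Regret of AIG).** *Let $h\ge6$, $T\ge1$ and $\lambda>0$. In the fully actuated game $\mathcal G^\wedge$, every rule (9) has regret at least $c\Psi_0$ at some interior parameter of $\Theta$. Algorithm 1 has regret at most $C\Psi$ at every parameter. In particular, for $T=h$ and $\lambda\ge h^2$, their worst-case regrets are at least $ch$ and at most $C$, respectively.*

The proof is given in Section 5.

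**Remark 1.** In this game, the parameter set is compact and convex, the covariance identifies the parameter at every action, and the leader's objective is strongly convex. The loss is therefore not caused by a lack of identifiability. The criteria reward information about the parameter without regard to which part of it determines the equilibrium.

## 5 Proof of the lower bounds

In this section, all lower bounds are derived from one family of followers. Let $d\ge3$, $k=d-1$ and $0<r\le1/5$. Draw $\theta$ uniformly from the sphere of radius $r$ in $\mathbb R^d$, and put
$$A_\theta=\begin{pmatrix}1&\theta^\top\\ \theta&I_d\end{pmatrix}.$$
Then $\|A_\theta-I\|=r$ and $v=(0,\theta)$. An arbitrary policy chooses bounded inputs $x_t=(s_t,z_t)$ and observes $y_t\sim\mathcal N(-A_\theta x_t,A_\theta/\lambda)$. Expectations now include $\theta$. Define
$$\eta_t=\mathbb E|z_t-\theta|^2,\qquad Z=\sum_{t\le T}\eta_t,\qquad S=\sum_{t\le T}\mathbb E s_t^2,\qquad W=S+Z/k.$$
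Write $y_t=(a_t,b_t)$ and $\sigma^2=1-r^2$. Matching means and covariances shows that
$$b_t=-z_t-s_t\theta+\lambda^{-1/2}\xi_t,\qquad a_t=\theta^\top b_t-\sigma^2s_t+\sigma\lambda^{-1/2}\zeta_t,\tag{11}$$
where $\xi_t\in\mathbb R^d$ and $\zeta_t\in\mathbb R$ are independent standard Gaussians.

**Lemma 3.** *Every policy satisfies $Z\ge r^2$ and*
$$Z\ge(1-2r)\,k\log\Big(1+\frac T{k/r^3+\lambda W}\Big).$$

**Proof.** Fix $t$. Given the private randomness and the first $t-1$ responses, the posterior density on the sphere is proportional to $\exp\ell(\theta)$, where
$$\ell(\theta)=-\frac\lambda2\sum_{i<t}\Big[|b_i+z_i+s_i\theta|^2+\sigma^{-2}(a_i+\sigma^2s_i-\theta^\top b_i)^2\Big].$$
Let $P=I-\theta\theta^\top/r^2$. By (11), the spherical gradient of $\ell$ at the true parameter is
$$G=\sqrt\lambda\sum_{i<t}P\big(-s_i\xi_i+\sigma^{-1}\zeta_ib_i\big).$$
Conditionally on $\theta$, the summands are martingale differences. The projection $P$ has rank $k$, and $Pb_i=-P(z_i-\theta)+\lambda^{-1/2}P\xi_i$. Hence
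$$\mathbb E|G|^2\le\sum_{i<t}\big[\lambda k\,\mathbb Es_i^2+\sigma^{-2}(\lambda\eta_i+k)\big]\le\sigma^{-2}k(\lambda W+t-1).\tag{12}$$

For a fixed vector $z$, the tangent field $\theta\mapsto Pz$ has divergence $-k\theta^\top z/r^2$. Since $z_t$ is fixed given the data and the private randomness, integration by parts against the posterior gives
$$\mathbb E[G^\top Pz_t]=\frac k{r^2}\mathbb E[\theta^\top z_t]\ge k\Big(1-\frac{\sqrt{\eta_t}}r\Big).$$
The left side is at most $\sqrt{\eta_t\,\mathbb E|G|^2}$, because $|Pz_t|\le|z_t-\theta|$. Therefore
$$\eta_t\ge\frac{k^2}{\big(k/r+\sqrt{\mathbb E|G|^2}\big)^2}.$$
For $t=1$, this reads $\eta_1\ge r^2$. In general, (12) and $(a+b)^2\le a^2/r+b^2/(1-r)$ yield
$$\eta_t\ge\frac{(1-r)\sigma^2k}{k/r^3+\lambda W+t-1}.$$
Sum over $t$ and use $(1-r)\sigma^2\ge1-2r$. ∎

For large $\lambda$, averaged information misses an obstruction that comes from rank. The next lemma accounts for it.

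**Lemma 4.** *If $r=1/10$ and $s_t=0$ for all $t$, then*
$$Z\ge c\Big[\min\{T,d\}+d\log\Big(1+\frac T{d+\lambda}\Big)\Big].$$

**Proof.** Here $W=Z/k$, and $1000k+\lambda W\le(1000k+\lambda)(1+W)$. Lemma 3 and (4) give
$$W\ge\tfrac45\Big[\log\Big(1+\frac T{1000k+\lambda}\Big)-W\Big].$$
Applying (4) again, we obtain $Z\ge cd\log(1+T/(d+\lambda))$.

For the other term, condition on the private randomness and on all $\xi_i,\zeta_i$. These are independent of $\theta$. By (11), both $z_{j+1}$ and $b_{j+1}$ are then determined by the measurements $\theta^\top b_1,\dots,\theta^\top b_j$.

Let $j\le d/2$, and let $\theta_j$ be the component of $\theta$ orthogonal to $b_1,\dots,b_j$. The measurements determine $\theta-\theta_j$, and hence $|\theta_j|$. By induction, $\theta_j$ is conditionally uniform on a centered sphere in a subspace of dimension at least $d-j$. The next measurement therefore removes, in expectation, at most a fraction $1/(d-j)$ of $|\theta_j|^2$. It follows that
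$$\mathbb E|\theta_j|^2\ge r^2(1-j/d)\ge r^2/2.$$
Since $\theta_j$ has conditional mean zero, $\eta_{j+1}\ge\mathbb E|\theta_j|^2$. Thus $Z\ge r^2\min\{T,d\}/4$. Averaging the two bounds proves the lemma. ∎

### Proof of Theorems 2, 3 and 4

In $\mathcal G_r$, take $d=h-1$ and $Q=A_\theta^{-1}$. By (5), the Bayes regret of any policy is $\mathcal R=(S+Z)/2$, and its worst-case regret is at least this large. Since $S+Z=W+(1-1/k)Z$, Lemma 3 gives $\mathcal R\ge r^2/2$ and
$$2\mathcal R\ge(1-2r)\frac{h-3}{h}\Big[W+h\log\Big(1+\frac T{h/r^3+\lambda W}\Big)\Big].\tag{13}$$
With $w=W/h+1/(r^3\lambda)$, the bracket equals $h[w+\log(1+\tau/w)-1/(r^3\lambda)]$. This proves the lower bound in Theorem 3.

Now let $r=1/10$. If $\lambda W\le h$, then (13) and (4) give
$$\mathcal R\ge ch\log(1+T/h)\ge c\min\big\{T,\ h\log(1+\sqrt{T/h})\big\}.$$
If $\lambda W>h$, they give, together with (3),
$$\mathcal R\ge c\big[W+h\log(1+T/(\lambda W))\big]\ge ch\psi(\tau)\ge ch\log(1+\sqrt\tau).$$
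Since also $\mathcal R\ge1/200$, both cases yield $\mathcal R\ge c\Psi$.

In $\mathcal G^-$, every policy has $s_t=0$ and Bayes regret $Z/2$. Lemma 4 with $d=h-1$ gives the bound $c\Psi_0$. This completes Theorem 2.

In $\mathcal G^\wedge$, take $d=h-3$, $r=1/10$ and $Q=\operatorname{diag}(A_\theta^{-1},4I_2)$. These parameters are interior to $\Theta$. Given the action, the last two response coordinates have a known law and are independent of the others. They can therefore be simulated with private randomness.

By Lemma 2, every rule (9) has $s_t=0$ for all $t$. Its Bayes regret is at least $Z/2$ by (5), and Lemma 4 gives $c\Psi_0$. The bound for Algorithm 1 is Theorem 1. For $T=h$ and $\lambda\ge h^2$, we have $\Psi_0\ge h$ and $\Psi\le2$. This proves Theorem 4. ∎

## 6 Comparison of the rates

The table evaluates the proved rates, up to constant factors, for a nearly rational follower with $\lambda\ge h^2$.

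| Horizon | $\Psi$: optimal at rank $h$ | $\Psi_0$: optimal at smaller rank; lower bound for AIG in $\mathcal G^\wedge$ |
|---|---|---|
| $1\le T\le h$ | $1$ | $T$ |
| $h\le T\le\lambda/h$ | $1$ | $h$ |
| $\lambda/h\le T\le\lambda$ | $\sqrt{hT/\lambda}$ | $h$ |
| $\lambda\le T\le\lambda h$ | $\sqrt{hT/\lambda}$ | $h\log(2T/\lambda)$ |
| $T\ge\lambda h$ | $h\log(2T/(\lambda h))$ | $h\log(2T/\lambda)$ |

For fixed $h$ and $\lambda$, both rates eventually have order $h\log T$. The separation is thus invisible to an analysis that only lets $T$ grow. For $\lambda\le1$, Algorithm 1 never probes in a fully actuated game and is still optimal in order. In that range, deliberate exploration improves the worst-case regret by at most a factor depending on $K$.

## 7 Conclusion

We have determined the worst-case minimax regret of well-conditioned quadratic Stackelberg games, jointly in the horizon, the follower's dimension and its rationality. A fully actuated leader attains it by probing only the two directions needed for each gradient and later relying on the follower's fluctuations. No tuning of the three Fisher information bonuses attains this rate on all such games.

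The results assume that $\lambda$ and $B$ are known, and Theorem 4 does not exclude good performance of AIG on particular games. The exact transition constant for a general game remains open.
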